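\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\title{Maximum Absolute Determinants of Banded Upper Hessenberg Matrices Need Not Satisfy a Linear Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keating and Kele\c{s} showed that the maximum absolute determinants of upper Hessenberg matrices with subdiagonal $s$ and upper entries in $[0,t]$ obey a Fibonacci-type recurrence when $0<s\le t$. We construct examples showing that no such law holds in general when the upper entries are confined to a band of $k\ge3$ diagonals. We determine the growth rate of the maxima for $k=3$ and all $s/t>0$, and for $k\ge4$ and sufficiently large $s/t$. For large $s/t$ it is attained by matrices built from Sturmian sequences whose slope is a devil's staircase in $s/t$. For uncountably many ratios, all transcendental, the maxima satisfy no linear recurrence, even with polynomial coefficients. For integer $s,t$ there is no bound on the order of a constant coefficient recurrence. Bandwidth three is the smallest for which a recurrence can fail to exist.
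\end{abstract}

\noindent\textbf{Key words.} Upper Hessenberg, Bohemian Matrix, Banded Matrix, Sturmian Sequence.

\noindent\textbf{AMS subject classifications.} 15A15, 15B36, 39A06, 68R15.

\section{Introduction}
A family of matrices is Bohemian when all entries come from one finite set of integers. Upper Hessenberg families are among the few for which extremal problems have exact solutions \cite{Chan}. For the largest determinant, the solutions of Ching \cite{Ching}, Fasi and Negri Porzio \cite{FN}, and Keating and Kele\c{s} \cite{KK} are generalised Fibonacci sequences. Keating and Kele\c{s} also let the subdiagonal vary. They found that the maximizing matrix then undergoes transitions, and asked how many there are and where they lie.

We show how far this picture can be carried when the matrices are banded. For tridiagonal matrices there is always an eventual recurrence. With any larger fixed bandwidth there are subdiagonal values for which there is none, and the number of transitions in a fixed bounded interval can tend to infinity with the dimension.

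Two other lines of work are close to ours. Hessenberg determinants solve linear recurrences with variable coefficients. Berenhaut and Lund \cite{BL} bounded such solutions when the coefficients lie in an interval, and Berenhaut \emph{et al.} \cite{BGNA} gave a nearly optimal growth bound for order four and coefficients in $[0,1]$. Secondly, Bousch and Mairesse \cite{BM} used Sturmian products of $2\times2$ matrices to refute the finiteness conjecture for the joint spectral radius. Further $2\times2$ examples are in \cite{HMST,JP}, and Morris and Sidorov \cite{MS} established the associated devil's staircase. Section 4 follows their scheme, which uses a concave function, standard pairs and Perron projections. Their theorem assumes that Sturmian products are optimal. Our main tasks are to prove this optimality when all entries in the band vary independently, and to obtain the necessary strict inequalities for transfer matrices of arbitrary size.

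\section{Results}
The following theorem contains the case $s=t=1$ of \cite{Ching} and the case $s=1$, $t=2$ of \cite{FN}.

\begin{theorem}[\cite{KK}]\label{KK}
Let $0<s\le t$, and let $F_n$ be the largest absolute determinant of an $n\times n$ upper Hessenberg matrix with subdiagonal $s$ and upper triangular entries in $[0,t]$. Then $F_1=t$, $F_2=t^2$ and $F_n=tF_{n-1}+s^2F_{n-2}$ for $n\ge3$.
\end{theorem}

The same paper finds $F_n$ for $s/t$ slightly above $1$ and for $s/t>4n^2/5$. We study the banded version of its problem.

\begin{problem}
Fix $k\ge2$ and $s,t>0$. Let $M_n$ be the maximum of $|\det A|$ over $n\times n$ matrices with $a_{i+1,i}=s$, with $a_{ij}\in[0,t]$ for $0\le j-i<k$, and with all other entries zero. How does $M_n$ grow, and does it satisfy a linear recurrence?
\end{problem}

The maximum is attained with upper entries in $\{0,t\}$, so for integers $s,t$ this is the Bohemian problem with population $\{0,\dots,t\}$. Block triangular matrices give $M_{m+n}\ge M_mM_n$. Hence the growth rate
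\[
\rho:=\lim_n M_n^{1/n}=\sup_n M_n^{1/n}
\]
exists. Put $x=s/t$. The function $M_n/t^n$ is piecewise polynomial in $x$. A \emph{transition} is a point at which the polynomial changes, so that the maximizing matrix must change too.

\begin{definition}\label{defh}
Index $k\times k$ matrices by $0,\dots,k-1$, and write $r(\cdot)$ for the spectral radius. Let $L$ have ones on the subdiagonal and zeros elsewhere. Put $S=L^{\mathsf T}$, $T=(I-L)^{-1}$ and $X_b=S^{k-b}T$ for $1\le b\le k$. For rational $\alpha=p/q\in[1,k]$ set
\[
h(\alpha)=\frac1q\log r(X_{b_0}\cdots X_{b_{q-1}}),\qquad b_j=\lfloor(j+1)\alpha\rfloor-\lfloor j\alpha\rfloor .
\]
We shall see that $h$ extends to a concave function on $[1,k]$. Define
\begin{equation}\label{mu}
\log\mu(x)=\sup_{1\le\alpha\le k}\frac{h(\alpha)-\log x}{\alpha}.
\end{equation}
\end{definition}

\begin{definition}
A \emph{colouring} is a map $\sigma:\{0,\dots,n\}\to\{\pm1\}$. The $n\times n$ matrix $A_n(\sigma)$ has subdiagonal $s$, has $a_{ij}=t$ when $0\le j-i<k$ and $\sigma(i-1)\ne\sigma(j)$, and is zero elsewhere. The \emph{Sturmian colouring} of slope $\alpha\geq1$ is $\sigma_\alpha(i)=(-1)^j$ for $\lfloor j\alpha\rfloor\le i<\lfloor(j+1)\alpha\rfloor$.
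\end{definition}

For example, $A_n(\sigma_1)$ is the maximizer found in \cite{KK} for Theorem \ref{KK}, cut down to the band. We treat three cases. The first is elementary and is included for contrast.

\begin{theorem}\label{two}
Let $k=2$. For all $s,t>0$ there is $p\ge1$ such that $M_{n+p}=\rho^pM_n$ for all large $n$.
\end{theorem}

\begin{theorem}\label{three}
Let $k=3$. If $s/t\le2$, then $\rho$ is the positive root of $\rho^3=t\rho^2+s^2t$. If $s/t>2$, then $\rho=s\mu(s/t)$, and this is strictly larger than that root.
\end{theorem}

\begin{theorem}\label{four}
For each $k\ge4$ there is $x_k$ such that $\rho=s\mu(s/t)$ whenever $s/t>x_k$.
\end{theorem}

Our main results are the next two theorems. In them $x_k$ is sufficiently large for $k\ge4$, and
\[
x_3=(2/3)^5(2+\sqrt3)^3=6.845\ldots
\]

\begin{theorem}\label{stair}
Let $k\ge3$. For $x>x_k$ the supremum in \eqref{mu} is attained at a unique point $\alpha(x)$, and the following hold.
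\begin{enumerate}
\item[(i)] The function $\alpha$ is continuous and nondecreasing, and tends to $k$. Let $J_k=(\alpha(x_k+),k)$; in particular $J_3=(5/2,3)$. Each rational value in $J_k$ is taken on an interval of positive length, and each irrational value exactly once. The set $E\subset(x_k,\infty)$ where $\alpha$ is not locally constant has Hausdorff dimension zero.
\item[(ii)] We have $\limsup_n|\det A_n(\sigma_{\alpha(x)})|^{1/n}=\rho$. Moreover, if $D_1,\dots,D_n$ are the leading principal minors of any maximizing matrix, then $(-1)^jD_j$ changes sign $n/\alpha(x)+o(n)$ times, with zeros counted as positive.
\item[(iii)] In any open interval that meets $E$, the number of transitions of $M_n$ tends to infinity with $n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{norec}
Let $k\ge3$. Recurrences are required to hold only for large $n$.
\begin{enumerate}
\item[(i)] Let $t=1$. For all $\beta\in J_k$ outside a set of Hausdorff dimension zero, the number $s$ with $\alpha(s)=\beta$ and the growth rate $\rho$ are algebraically independent. For these $s$, the sequence $(M_n)$ satisfies no nontrivial linear recurrence with coefficients in $\mathbb C[n]$.
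\item[(ii)] For every $d$, each open interval that meets $E$ contains a ratio $s/t$ of positive integers for which $(M_n)$ satisfies no constant coefficient linear recurrence of order at most $d$.
\end{enumerate}
\end{theorem}

\begin{notation}
We write $z=1/x$, $K_n=M_n/s^n$, $K_0=1$ and $\lambda=\rho/s$. Thus $K_n\le\lambda^n$ and $K_n=\lambda^ne^{o(n)}$.
\end{notation}

\section{Alternating Paths}
An \emph{edge} of a colouring $\sigma$ is a pair $(u,v)$ with $0<v-u\le k$ and $\sigma(u)\ne\sigma(v)$. A \emph{path} is a sequence $v_0<\dots<v_l$ whose consecutive pairs are edges, and its weight is $z^l$. Let $Z_\sigma(u,v)$ be the total weight of the paths from $u$ to $v$, with $Z_\sigma(u,u)=1$. The first lemma is a form of the usual expansion of a Hessenberg determinant; compare \cite{BL,KK}.

\begin{lemma}\label{colour}
$|\det A_n(\sigma)|=s^nZ_\sigma(0,n)$ and $K_n=\max_\sigma Z_\sigma(0,n)$. In particular $Z_\sigma(u,v)\le\lambda^{v-u}$.
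\end{lemma}
\begin{proof}
Let $D_j$ be the leading principal minors of an admissible matrix, with $D_0=1$, and put $y_j=(-s)^{-j}D_j$. Expansion along the last column gives
\[
y_j=-\frac1s\sum_{\max(0,j-k)\le i<j}a_{i+1,j}\,y_i .
\]
For $A_n(\sigma)$, induction gives $y_j=\sigma(0)\sigma(j)Z_\sigma(0,j)$. For a general matrix, let $\sigma(j)$ be the sign of $y_j$, with zero counted as positive. Then $|y_j|\le z\sum|y_i|$, summed over the edges $(i,j)$. Hence $|y_n|\le Z_\sigma(0,n)$.
\end{proof}

We call $\sigma$ \emph{optimal} if $Z_\sigma(0,n)=K_n$. The proof shows that the signs of $(-1)^jD_j$ for a maximizing matrix form an optimal colouring.

A \emph{frame} is an integer sequence $c=(c_j)$ with increments $b_j=c_{j+1}-c_j\in\{1,\dots,k\}$. An integer sequence $(v_0,\dots,v_l)$ \emph{follows} $c$ if
\[
c_j\le v_j<c_{j+1}\ \text{ and }\ v_{j+1}-v_j\le k\quad(0\le j<l),\qquad v_l\ge c_l .
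\]
Such sequences are paths for the colouring that changes colour at $c_1,\dots,c_l$. The $(i,i')$ entry of $X_b$ is $1$ if $i<b$ and $b+i'-i\le k$, and is $0$ otherwise. So the $(i,i')$ entry of $X_{b_0}\cdots X_{b_{l-1}}$ counts the sequences that follow $c$ from $c_0+i$ to $c_l+i'$. Let $N_l(c)$ be the sum of all entries of this product.

The next proof uses the least minimizer argument of Aubry--Mather theory \cite{AL,CL}.

\begin{lemma}\label{balanced}
If $b_0+\dots+b_{q-1}=p$, then $r(X_{b_0}\cdots X_{b_{q-1}})\le e^{qh(p/q)}$.
\end{lemma}
\begin{proof}
Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. If $v$ follows $c$ and $v'$ follows $c'$, then $v\wedge v'$ follows the frame $c\wedge c'$, and $v\vee v'$ follows the frame $c\vee c'$. Daykin's inequality \cite{Daykin} states that $|\mathcal A||\mathcal B|\le|\mathcal A\wedge\mathcal B||\mathcal A\vee\mathcal B|$ for finite subsets of a distributive lattice. It gives
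\begin{equation}\label{lattice}
N_l(c)N_l(c')\le N_l(c\wedge c')N_l(c\vee c').
\end{equation}
Consider frames indexed by $\mathbb Z$ with $c_{j+q}=c_j+p$. The spectral radius of the product over one period is $\lim_mN_{mq}(c)^{1/m}\geq1$. By \eqref{lattice}, the frames that maximize it are closed under $\wedge$. They are also closed under shifts of the index and addition of integers.

Put $\alpha=p/q$. Among maximizing frames with $c_j\ge j\alpha$ for all $j$, choose $c$ with $c_0+\dots+c_{q-1}$ least. By closure under $\wedge$, it lies below every other such frame. Comparison with $j\mapsto c_{j-m}+\lceil m\alpha\rceil$ gives $c_j-c_{j-m}<m\alpha+1$ for all $j,m\in\mathbb Z$. Thus any two of the numbers $c_j-j\alpha$ differ by less than $1$. If the largest occurs at $j_0$, then $c_{j_0+j}-c_{j_0}=\lfloor j\alpha\rfloor$ for all $j$, as required.
\end{proof}

\begin{lemma}\label{concave}
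The function $h$ extends to a nonnegative concave function on $[1,k]$, continuous on $(1,k]$, with $h(k)=0$. For every $\alpha\in[1,k]$,
\begin{equation}\label{lower}
\limsup_n\frac1n\log Z_{\sigma_\alpha}(0,n)\ge\frac{h(\alpha)-\log x}{\alpha}.
\end{equation}
In particular $\lambda\ge\mu$.
\end{lemma}
\begin{proof}
Let $c_j=\lfloor j\alpha\rfloor$, and let $Q_l(\alpha)\ge1$ be the $(0,0)$ entry of $X_{b_0}\cdots X_{b_{l-1}}$. Suppose $\alpha<k$ and $v$ follows $c$. Replace $v_j$ by $\min(v_j,kj)$ for $j<l$, and replace $v_l$ by $c_l$. The result is counted by $Q_l$, and only coordinates with $j<\alpha/(k-\alpha)$ or $j=l$ can have changed. Hence $Q_l\le N_l(c)\le C(\alpha)Q_l$. For $\alpha=p/q$ it follows that $l^{-1}\log Q_l(\alpha)\to h(\alpha)$ along multiples of $q$. This also holds for $\alpha=k$, where $Q_l=1$ and $h=0$.

The spectral radius of a nonnegative matrix is at least its $(0,0)$ entry. So when $l\alpha$ and $l'\alpha'$ are integers, Lemma \ref{balanced} gives
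\[
\log Q_l(\alpha)+\log Q_{l'}(\alpha')\le(l+l')\,h\Big(\frac{l\alpha+l'\alpha'}{l+l'}\Big).
\]
Letting $l,l'\to\infty$ in a fixed ratio proves concavity on the rationals, and $h$ extends continuously to $(1,k)$. Counting the choices of the nonnegative integers $k-(v_{j+1}-v_j)$ with a given sum yields $h(k-\gamma)\le(1+\gamma)\log(1+\gamma)-\gamma\log\gamma$. This proves continuity at $k$.

Finally $Z_{\sigma_\alpha}(0,c_l)\ge z^lQ_l(\alpha)$, which proves \eqref{lower} for rational $\alpha$. For irrational $\alpha$, use the convergents with $0<\alpha-p/q<q^{-2}$. They satisfy $c_j=\lfloor jp/q\rfloor$ for $0\le j\le q$, so $Q_q(\alpha)\ge e^{qh(p/q)}/C(\alpha)$.
\end{proof}

The paths of a general colouring need not follow a single frame, since an edge can jump over whole runs of colour. Call an edge $(u,v)$ \emph{covered} if there is an edge $(u',v')$ with $u'<u<v<v'$ and $\sigma(u')\ne\sigma(u)$. A covered edge has length at most $k-2$. Let $B(\sigma)$ be the number of covered edges, and call a path \emph{clean} if it uses none of them.

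\begin{lemma}\label{clean}
If there are clean paths from $u$ to $v$, they all have the same number $l$ of edges and follow one frame with $c_0=u$ and $c_l=v$. Their total weight is at most $\mu^{v-u}$.
\end{lemma}
\begin{proof}
Assume $u<v$, and let $(v_j)$ and $(v'_j)$ be two such paths. We claim that $v_j<v'_{j+1}$ whenever both are defined. This holds for $j=0$. Suppose it holds for $j$ and fails for $j+1$. Since $v_{j+1}$ and $v'_{j+2}$ have different colours, we get $v_j<v'_{j+1}<v'_{j+2}<v_{j+1}$. Then $(v'_{j+1},v'_{j+2})$ is covered, a contradiction.

The claim shows that neither path reaches $v$ in fewer steps than the other. Let $c_j$ be the least value of $v_j$ over all the clean paths. Then $c_j\le v_j<c_{j+1}\le c_j+k$. The number of clean paths is therefore at most the $(0,0)$ entry of $X_{b_0}\cdots X_{b_{l-1}}$. By Lemma \ref{balanced}, their weight is at most $z^le^{lh((v-u)/l)}\le\mu^{v-u}$.
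\end{proof}

\section{The Staircase}
In this section $k\ge3$. We study $h$ on $[k-\frac12,k)$ through words in the letters $T=X_k$ and $W=X_kX_{k-1}=TST$. The same symbol denotes a word and its product. We have
\[
W_{ij}=\#\{m:0\le m\le k-2,\ j-1\le m\le i\}.
\]
Thus $W_{ij}>0$ exactly when $j\le i+1$. As $T\ge I$ entrywise, a word with at least $k-1$ letters $W$ is a positive matrix. A word $Y$ containing $W$ therefore has positive left and right Perron vectors $f_Y,g_Y$. We normalize them by $f_Yg_Y=1$, so that $Y^m/r(Y)^m\to g_Yf_Y$.

Put $[g,g']_{ij}=g_ig'_j-g_jg'_i$. Write $g\prec g'$ if $[g,g']_{ij}\ge0$ for all $i<j$ and $[g,g']_{0,k-1}>0$. For positive vectors this says that $g'_i/g_i$ is nondecreasing and not constant. All $2\times2$ minors of $S$ and $T$, and hence of $W$, are nonnegative. For both $T$ and $W$, the minor on rows and columns $\{0,k-1\}$ equals $1$; here we use $k\ge3$. By the Cauchy--Binet formula, multiplication by $T$ or $W$ preserves $\prec$, for rows as well as columns. The same formula gives
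\begin{equation}\label{cheb}
(fg)(f'g')>(fg')(f'g)\qquad\text{for rows }f\prec f'\text{ and columns }g\prec g'.
\end{equation}
By iteration, if $g>0$ and $g\prec Yg$, then $g\prec g_Y$. The same holds with $\succ$, and for rows.

\begin{lemma}\label{swap}
For all positive $f$ and $g$ we have $WTg\prec TWg$ and $fWT\prec fTW$.
\end{lemma}
\begin{proof}
Note that $WT=T(ST)T$ and $TW=T(TS)T$. Let $y=Tg$. The quotient $(STy)_i/(TSy)_i$ equals $1+y_0/(y_1+\dots+y_{i+1})$ for $i\le k-2$ and $0$ for $i=k-1$. It decreases strictly, so $STy\prec TSy$.

Now let $y=fT$. The quotient $(yTS)_i/(yST)_i$ equals $0$ for $i=0$ and $1+y_{k-1}/(y_{i-1}+\dots+y_{k-2})$ for $i\ge1$. It increases strictly, so $yST\prec yTS$. In both cases, multiply by the remaining $T$.
\end{proof}

A \emph{standard pair} is a pair of words obtained from $(T,W)$ by the operations $(U,V)\mapsto(U,UV)$ and $(U,V)\mapsto(VU,V)$. For a word $Y$, let $q_Y$ be its number of factors $X_b$ and $\alpha_Y$ the mean of their indices $b$. We use two classical facts \cite[Chapter 2]{Lothaire}.
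\begin{itemize}
\item Each member $Y$ of a standard pair is a cyclic shift of the product in Definition \ref{defh}. Hence $\log r(Y)=q_Yh(\alpha_Y)$.
\item The intervals $[\alpha_V,\alpha_U]$ are exactly the intervals between Farey neighbours in $[k-\frac12,k]$, with denominators $q_V,q_U$. In particular $\alpha_U-\alpha_V=1/(q_Uq_V)$.
\end{itemize}
By induction, $UV=PTW$ and $VU=PWT$ for some word $P$. So Lemma \ref{swap} gives
\begin{equation}\label{order}
VUg\prec UVg,\qquad fVU\prec fUV\qquad(f,g>0).
\end{equation}

Let $(Y,Y')$ be one of $(U,V)$, $(V,U)$, $(UV,U)$, $(UV,V)$, with $Y\ne T$. Each $Y^mY'$ is a cyclic shift of a member of a standard pair. Expressing $\log r(Y^mY')-m\log r(Y)$ through $h$ and letting $m\to\infty$, we get
\begin{equation}\label{deriv}
\log(f_YY'g_Y)=q_{Y'}h(\alpha_Y)\pm\frac{h'_\pm(\alpha_Y)}{q_Y}.
\end{equation}
Here $h'_\pm$ are the one-sided derivatives, and the sign is that of $\alpha_{Y'}-\alpha_Y$.

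\begin{proposition}\label{shape}
\begin{enumerate}
\item[(a)] The function $h$ is strictly concave on $[k-\frac12,k]$.
\item[(b)] We have $h'_+(\alpha)<h'_-(\alpha)$ at every rational $\alpha\in(k-\frac12,k)$.
\item[(c)] Fix a standard pair $(U_0,V_0)$ with $U_0\ne T$. There are $C$ and $\theta<1$ such that every pair $(U,V)$ obtained from it satisfies $h'_+(\alpha_V)-h'_-(\alpha_U)\le C\theta^{q_U+q_V}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take a standard pair with $U\ne T$. By \eqref{order}, $Vg_U\prec U(Vg_U)$. Hence $Vg_U\prec g_U$, and so $g_V\prec g_U$. Similarly $(f_UV)U\prec f_UV$ gives $f_U\prec f_UV$, and so $f_U\prec f_V$. By \eqref{cheb},
\[
\lim_m\frac{r(U^mV^m)}{r(U)^mr(V)^m}=(f_Ug_V)(f_Vg_U)>1 .
\]
Lemma \ref{balanced} now gives $(q_U+q_V)h(\alpha_{UV})>q_Uh(\alpha_U)+q_Vh(\alpha_V)$. So $h$ is not affine on $[\alpha_V,\alpha_U]$, and every subinterval of $[k-\frac12,k]$ contains an interval of this form.

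(b) Write $\alpha=\alpha_Y$ with $Y=UV$, and put $f=f_Y$, $g=g_Y$. By \eqref{order}, $f_{VU}\prec f$ and $g_{VU}\prec g$. These Perron vectors of $VU$ are proportional to $fU$ and $Vg$. So \eqref{cheb} gives $(fUg)(fVg)<fUVg=r(Y)$. By \eqref{deriv}, the logarithm of the left side is $\log r(Y)+(h'_+(\alpha)-h'_-(\alpha))/q_Y$.

(c) Let $\delta=\log\max_{i,j}\big((g_U)_i(g_V)_j/((g_U)_j(g_V)_i)\big)$ be the Hilbert distance between $g_U$ and $g_V$. Some multiple $g$ of $g_U$ satisfies $g\le g_V\le e^\delta g$. Hence $f_VUg_V\le e^\delta r(U)$, and likewise $f_UVg_U\le e^\delta r(V)$. By \eqref{deriv},
\[
h'_+(\alpha_V)-h'_-(\alpha_U)=q_V\log\frac{f_VUg_V}{r(U)}+q_U\log\frac{f_UVg_U}{r(V)}\le(q_U+q_V)\delta .
\]
Both $P$ and $UP$ are prefixes of $UVU$. So $P$ is a prefix of $UP$, and hence of a power of $U$. The same holds for $V$. Thus $g_U$ and $g_V$ are images of positive vectors under $P$.

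Since $U_0$ and $V_0$ both contain $W$, there is $m_0$, depending only on them, such that any $m_0$ consecutive letters of $P$ form a positive matrix. Only finitely many such matrices occur. By Birkhoff's theorem \cite[Chapter 3]{Seneta}, each maps the positive cone to a set of finite Hilbert diameter and contracts Hilbert distance by a factor less than $1$. As $q_P=q_U+q_V-3$, the distance $\delta$ is exponentially small in $q_U+q_V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stair}(i)]
A point $\alpha\in(1,k)$ attains the supremum in \eqref{mu} exactly when $h$ has a supporting line at $\alpha$ with value $\log x$ at $0$. Equivalently,
\[
\log x\in I(\alpha):=[\,h(\alpha)-\alpha h'_-(\alpha),\ h(\alpha)-\alpha h'_+(\alpha)\,].
\]
The $(0,0)$ entry of $X_{k-1}X_k^{m-1}=ST^m$ is $m$, so $h(k-1/m)\ge(\log m)/m$. Since $h(\alpha)\to0$ as $\alpha\to k$, it follows that $h'_\pm(\alpha)\to-\infty$. By Proposition \ref{shape}(a), the intervals $I(\alpha)$ with $k-\frac12<\alpha<k$ are disjoint, increase with $\alpha$, and fill $(\log x^*,\infty)$, where $\log x^*=\max I(k-\frac12)$. So for $x>x^*$ the point $\alpha(x)$ is unique, and $\alpha$ is a continuous nondecreasing map onto $(k-\frac12,k)$. By (b), rational values are taken on intervals of positive length. We require $x_k\ge x^*$, and we check in Section 6 that $x_3=x^*$.

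By concavity, the values of $\log x$ with $\alpha_V<\alpha(x)<\alpha_U$ form an interval of length at most $k(h'_+(\alpha_V)-h'_-(\alpha_U))$. Fix $(U_0,V_0)$ as in (c). For large $Q$, the fractions with denominator at most $Q$ cut $[\alpha_{V_0},\alpha_{U_0}]$ into at most $Q^2$ Farey intervals, each with $q_U+q_V>Q$. The values of $\log x$ for which $\alpha(x)$ is an irrational point of this range are thus covered by $Q^2$ intervals of length $kC\theta^Q$. They form a set of Hausdorff dimension zero. Countably many such ranges cover $[k-\frac12,k)$. Hence each irrational value is taken only once. The other points of $E$ are endpoints of the rational intervals, and there are countably many of them.
\end{proof}

\section{Case I}
Let $k=2$. No edge is covered, so by Lemma \ref{clean}, $K_n$ is the maximum of $z^l(X_{b_0}\cdots X_{b_{l-1}})_{00}$ subject to $\sum b_j=n$. Such a product has the form $T^{m_0}ST^{m_1}\cdots ST^{m_j}$, with $(0,0)$ entry $m_1\cdots m_j$. Therefore $K_n$ is the largest product $w_{d_1}w_{d_2}\cdots$ with $\sum d_i=n$, where the available weights are $w_2=z$ and $w_{2m-1}=mz^m$ for $m\ge1$.

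It follows that $\lambda=\sup_dw_d^{1/d}$. The numbers $w_d^{1/d}$ tend to $\sqrt z$ and eventually exceed it. So the supremum is attained at some $d=p$, and $w_d\lambda^{-d}\to0$. The positive numbers $\kappa_n=K_n\lambda^{-n}$ are products of the numbers $w_d\lambda^{-d}\le1$, so they take finitely many values above any positive bound. Also $\kappa_{n+p}\ge\kappa_n$. Hence $\kappa_n$ is eventually constant on each residue class modulo $p$. This proves Theorem \ref{two}.\qed

\section{Case II}
Let $k=3$, and define $\lambda_0>0$ by $z/\lambda_0+z/\lambda_0^3=1$. Then $s\lambda_0$ is the root in Theorem \ref{three}. The edges of $\sigma_1$ are the pairs at distance $1$ or $3$, so $\lambda\ge\lambda_0$. For any colouring, covered edges correspond to quadruples of consecutive points with alternating colours.

\begin{lemma}\label{contract}
Let $\Lambda=\max(\lambda_0,\mu)$ and $\theta=z/\Lambda+z/\Lambda^3\le1$. Then $Z_\sigma(0,n)\le\theta^{B(\sigma)/3}\Lambda^n$.
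\end{lemma}
\begin{proof}
We use induction on $n$. If $B(\sigma)=0$, apply Lemma \ref{clean}. Otherwise let $v,\dots,v+3$ be the leftmost alternating quadruple, so that $v=0$ or $\sigma(v-1)=\sigma(v)$. Put $f(i)=Z_\sigma(0,i)$ and $g(i)=Z_\sigma(i,n)$. Let $g^*=g(v+4)$ if $v+4\le n$ and $\sigma(v+4)=\sigma(v)$, and let $g^*=0$ otherwise. Sorting paths by the edge that crosses the gap between $v+1$ and $v+2$ gives
\[
Z_\sigma(0,n)=z\big(f(v)g(v+3)+f(v+1)g(v+2)+f(v+1)g^*\big).
\]
Let $\sigma'$ agree with $\sigma$ up to $v+1$ and satisfy $\sigma'(i)=-\sigma(i+1)$ for $i\ge v+1$. Its paths through $v+1$ and its paths with a step from $v$ to $v+3$ show that
\[
Z_{\sigma'}(0,n-1)\ge f(v+1)g(v+2)+zf(v)g^* .
\]
Let $\sigma''$ agree with $\sigma$ up to $v$ and satisfy $\sigma''(i)=-\sigma(i+3)$ for $i\ge v$. Its paths through $v$, and its paths through $v+1$ that avoid $v$, show that
\[
Z_{\sigma''}(0,n-3)\ge f(v)g(v+3)+\big(f(v+1)-zf(v)\big)g^* .
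\]
Hence $Z_\sigma(0,n)\le zZ_{\sigma'}(0,n-1)+zZ_{\sigma''}(0,n-3)$. Each operation shortens one alternating stretch by at most three points, so $B(\sigma'),B(\sigma'')\ge B(\sigma)-3$. The induction hypothesis now gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
Lemmas \ref{concave} and \ref{contract} give $\lambda=\max(\lambda_0,\mu)$. We have $\mu\le\lambda_0$ exactly when $h\le\ell$ on $[1,3]$, where
\[
\ell(\alpha)=\alpha\log\lambda_0+\log x=(\alpha-3)\log\lambda_0+\log(1+\lambda_0^2).
\]
The last row of $ST^m$ vanishes. So in computing spectral radii of products of these matrices, we may replace $ST^m$ by its leading block
\[
C_m=\begin{bmatrix}m&1\\ m(m+1)/2&m\end{bmatrix},\qquad r(C_m)=m+\sqrt{m(m+1)/2}.
\]
From $r(C_1)=2$, $r(C_1C_2)=8$ and $r(C_1^2C_2)=16$ we get $h(2)=h(7/3)=h(9/4)=\log2$. Concavity then gives $h\le\log2$ everywhere. On $[1,2]$, the bound $Q_l\le b_0\cdots b_{l-1}$ gives $h(\alpha)\le(\alpha-1)\log2$.

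If $x\le2$, then $\lambda_0\ge1$. So $\ell$ is nondecreasing, $\ell(1)>0$ and $\ell(2)\ge\log2$. Hence $h\le\ell$ and $\lambda=\lambda_0$.

If $x>2$, then $\lambda_0<1$. Suppose first that $\lambda_0\ge1/2$, and put $y=\lambda_0^{2/3}\in(0.62,1)$. Then $1+y^3-2y=(y-1)(y^2+y-1)<0$, which says that $\ell(7/3)<\log2=h(7/3)$. If $\lambda_0<1/2$, put $m=\lfloor\lambda_0^{-2}\rfloor\ge4$. Then
\[
\lambda_0\,r(C_m)>\frac{1.7\,m}{\sqrt{m+1}}>e>(1+\lambda_0^2)^m,
\]
which says that $h(3-1/m)>\ell(3-1/m)$. In both cases $\lambda=\mu>\lambda_0$.
\end{proof}

For $x>2$ we have $\theta<1$ in Lemma \ref{contract}. Since $K_n=\lambda^ne^{o(n)}$, we conclude that
\begin{equation}\label{few}
B(\sigma)=o(n)\quad\text{uniformly over the optimal colourings of }\{0,\dots,n\}.
\end{equation}

It remains to compute $x^*$. We have $h(5/2)=\frac12\log(2+\sqrt3)$, and $W^mT$ is a cyclic shift of $(ST^2)^{m-1}ST^3$. Using the Perron projection of $C_2$, we find
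\[
f_WTg_W=\frac1{2+\sqrt3}\operatorname{tr}\left(\frac12\begin{bmatrix}1&1/\sqrt3\\ \sqrt3&1\end{bmatrix}\begin{bmatrix}3&1\\6&3\end{bmatrix}\right)=\frac32 .
\]
By \eqref{deriv}, $h'_+(5/2)=2\log\frac32-2h(5/2)$. Therefore $\log x^*=6h(5/2)-5\log\frac32=\log x_3$.

\section{Case III}
Let $k\ge4$. We prove \eqref{few} for large $x$ by showing that a covered edge contributes little weight itself, while its presence removes a fixed proportion of the weight of the other paths.

Put $\varepsilon=\lambda$ and $\omega=z\lambda^{-k}$. Give an edge of length $k-i$ the \emph{scaled weight} $\omega\varepsilon^i$. The paths from $u$ to $v$ then have total scaled weight
\begin{equation}\label{unit}
\widetilde Z_\sigma(u,v)=\lambda^{u-v}Z_\sigma(u,v)\le1 .
\end{equation}
We have $\omega(1+\varepsilon+\dots+\varepsilon^{k-1})\ge1$, since otherwise $K_n\lambda^{-n}$ would decay exponentially. Thus $\varepsilon\to0$ as $x\to\infty$, and we assume $\varepsilon<1$. From $(ST^m)_{00}=m$ and \eqref{unit} we get $m\varepsilon\omega^m\le1$. Taking $m=\lceil e/\varepsilon\rceil$, we obtain
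\begin{equation}\label{omega}
1-\varepsilon\le\omega\le e^{-\varepsilon/4}.
\end{equation}

Let $R=\omega(I-\varepsilon L)^{-1}$. The matrices $S^{k-b}R$ count the same steps as $X_b$, now with scaled weights. By \eqref{unit}, all entries of any product of factors $S$ and $R$ lie in $[0,1]$; trailing factors $S$ only move or delete entries.

A \emph{gate} is a $k\times k$ diagonal $0$--$1$ matrix whose diagonal does not contain $k-1$ consecutive ones. A product of factors $S$, $R$ and gates is \emph{$D$-gated} if it has at least $D$ gates, any two of which are separated by at least $1/\varepsilon$ factors $R$. Deleting a gate cannot decrease an entry.

\begin{lemma}\label{gates}
Let $\varphi_D$ be the supremum of the entries of all $D$-gated products with $x>D$. Then $\varphi_D\to0$ as $D\to\infty$.
\end{lemma}
\begin{proof}
The numbers $\varphi_D$ decrease to a limit $\varphi$. Suppose $\varphi>0$. Choose a sequence of gated products in which $x$ and the number of gates tend to infinity, and a specified entry tends to $\varphi$. We shall modify them, losing boundedly many gates and preserving the separation of the others, so that this entry has a limit greater than $\varphi$. That is a contradiction.

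\emph{Step 1: passing to a limit.} By \eqref{omega}, the entries of $R^m$ are at most $e^{-\varepsilon m/4}(1+\varepsilon(m+k))^k$. The specified entry is at most the sum of the entries of any stretch of the product. So there is a constant $\tau_0$ such that every stretch without $S$ has at most $\tau_0/\varepsilon$ factors $R$. In particular, the number of factors $S$ on each side of the middle gate $P$ tends to infinity.

Take the stretch from the $3k$-th $S$ before $P$ to the $3k$-th $S$ after $P$. It contains boundedly many gates; delete all of them except $P$. The entry is now $f\Pi g$, where $\Pi$ is this stretch and $f,g\in[0,1]^k$. Pass to a subsequence on which $P$ is constant, $f$ and $g$ converge, and $(1-\omega)/\varepsilon$ tends to a limit $\beta$. We may also assume that for each run $R^m$ in $\Pi$, possibly empty, $\varepsilon m$ has a limit $\tau$. That run then converges to
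\[
\Phi(\tau)=\exp\big(\tau(L-\beta I)\big).
\]
For $\tau>0$ this matrix is lower triangular, with positive entries on and below the diagonal. We omit the factors $\Phi(0)=I$.

The limit of $f\Pi g$ is at least $\varphi>0$. A product of $k$ factors $S$, with or without $P$ among them, is zero. So the limit can be written as
\[
FS^aPS^bG,\qquad F=f\,\Pi_1\Phi(\tau),\quad G=\Phi(\tau')\Pi_2\,g,
\]
where $\tau,\tau'>0$, $a+b<k$, and each of $\Pi_1,\Pi_2$ contains more than $2k$ factors $S$.

\emph{Step 2: $F$ and $G$ are positive.} Multiply $f$ by the factors of $\Pi_1$ in turn. The vector never vanishes. After the first factor $\Phi$ its support is an interval, and at least $k$ factors $S$ remain. Each $\Phi$ extends this interval down to $0$. Each $S$ moves it up by one and cuts it off at $k-1$. So its top reaches $k-1$ and stays there, and the final $\Phi(\tau)$ makes every coordinate positive. The argument for $G$ is the same with the order of the coordinates reversed.

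\emph{Step 3: the improvement.} Delete $P$ and put $m=a+b$. The limit becomes $FS^mG\ge\varphi$. If $m\le1$, the inequality is strict, because $F,G>0$ and $P$ has a zero in each of the index ranges $[0,k-2]$ and $[1,k-1]$.

If $2\le m<k$, also move the first of these $m$ factors $S$ to the left across $\lfloor\delta/\varepsilon\rfloor$ factors $R$, where $0<\delta<\tau$. The limit becomes
\[
\psi(\delta)=F\Phi(-\delta)S\Phi(\delta)S^{m-1}G .
\]
We have $SL-LS=\operatorname{diag}(1,0,\dots,0,-1)$, and the last row of $S^{m-1}$ vanishes. Hence
\[
\psi'(0)=F(SL-LS)S^{m-1}G=F_0G_{m-1}>0 .
\]
So $\psi(\delta)>\psi(0)\ge\varphi$ for small $\delta$.
\end{proof}

\begin{lemma}\label{loss}
For each sufficiently large $x$ there is $B_0$ with the following property. If more than $B_0$ covered edges of $\sigma$ start in $[u,v]$, then $\widetilde Z_\sigma(u,v)\le1/(2k)$.
\end{lemma}
\begin{proof}
Fix $D$ with $\varphi_D\le1/(4k^2)$, and let $x>D$. Put $H=\lceil5k/\varepsilon\rceil$ and $B_0=k(D+1)H$. Let $d_0=u$, and let $d_i$ be the first point at or after $d_{i-1}+H$ where a covered edge starts. At most $k$ edges start at any point, so $d_1,\dots,d_{D+1}$ exist and lie in $[u,v]$. Every path from $u$ to $v$ visits one of the $k$ points $w\in[d_D+H-k,d_D+H)$. By \eqref{unit}, it suffices to show that $\widetilde Z_\sigma(u,w)\le1/(2k^2)$ for each of them.

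Also by \eqref{unit}, the paths from $u$ to $w$ through a given edge have total scaled weight at most that of the edge. At most $B_0$ covered edges start in $[u,w]$, and each has scaled weight at most $\varepsilon^2$. At most $Dk(4k+1)$ edges of length less than $k$ start within distance $2k$ of one of $d_1,\dots,d_D$, and each has scaled weight at most $\varepsilon$. So the paths using an edge of either kind have total scaled weight $O_{k,D}(\varepsilon)$, which is below $1/(4k^2)$ for large $x$.

Call the other paths \emph{regular}, and assume there are some. By Lemma \ref{clean} they follow one frame $c$. For $1\le i\le D$ choose $j=j_i$ with $d_i-2k<c_j\le d_i-k$. Every regular path has $d_i-2k<v_j<d_i$, and hence $v_{j+m}=v_j+mk$ for $m=1,2,3$. Let $P_i$ be the diagonal projection onto the values of $v_j-c_j$ that regular paths take.

We claim that $P_i$ is a gate. If not, $v_j$ takes all values in $[a,a+k-2]$ for some $a\in\{c_j,c_j+1\}$. The four intervals $[a+mk,a+mk+k-2]$, $0\le m\le3$, are then monochromatic, alternate in colour, and are separated by single points. So every run of colour in $[a,a+4k-2]$ has length at least $k-1$. This range contains the covered edge starting at $d_i$ and an edge $(u',v')$ covering it. Their four endpoints alternate in colour, so two whole runs lie strictly between $u'$ and $v'$. This is impossible, since $v'-u'\le k$.

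Insert $P_i$ before the factor with index $j_i$ in $\prod_jS^{k-b_j}R$. As $j_{i+1}-j_i\ge(H-k)/k\ge1/\varepsilon$, the result is $D$-gated. Its $(0,0)$ entry bounds the scaled weight of the regular paths, which is therefore at most $1/(4k^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{four}]
Fix $x$ as in Lemma \ref{loss}. Given $\sigma$, put $m=\lfloor B(\sigma)/(B_0+2k^2)\rfloor$. If $m\ge1$, scan from the left to choose $m-1$ disjoint windows of $k$ consecutive points, so that more than $B_0$ covered edges start in each of the $m$ remaining intervals. Every path from $0$ to $n$ visits every window. Hence
\[
\widetilde Z_\sigma(0,n)\le k^{m-1}(2k)^{-m}\le2^{-m}.
\]
For optimal $\sigma$ the left side is $e^{o(n)}$, which proves \eqref{few}.

Now sort the paths of an optimal colouring by the set of covered edges that they use. Between these edges they are clean, so Lemma \ref{clean} applies. An edge of length $d$ has weight $z\le\mu^d$, because $h(d)\ge0$. Therefore $K_n\le2^{B(\sigma)}\mu^n$, and \eqref{few} gives $\lambda\le\mu$. Lemma \ref{concave} gives the reverse inequality.
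\end{proof}

\section{Transitions and Recurrences}
Let $k\ge3$ and $x>x_k>1$, so that $\lambda=\mu$ and \eqref{few} holds. By \eqref{mu}, the function $y(\xi)=\log\mu(e^\xi)$ is convex and has the subgradient $-1/\alpha(e^\xi)$. This subgradient is continuous, so
\begin{equation}\label{slope}
y'(\xi)=-1/\alpha(e^\xi).
\end{equation}

\begin{proof}[Proof of Theorem \ref{stair}(ii) and (iii)]
The statement about $A_n(\sigma_{\alpha(x)})$ follows from \eqref{lower}. Let $\sigma$ be optimal at $x$, with $\nu_n$ changes of colour. Each edge crosses an odd number of changes, at most $k$, and covers another edge if it crosses more than one. So every path from $0$ to $n$ has between $\nu_n-kB(\sigma)$ and $\nu_n$ edges. Using the same colouring at any fixed $x'>x_k$, we get from \eqref{few}
\[
K_n(x')\ge K_n(x)\,(x/x')^{\nu_n}e^{o(n)} .
\]
Thus every limit point of $-\nu_n/n$ is a subgradient of $y$ at $\log x$. By \eqref{slope}, $\nu_n/n\to1/\alpha(x)$. This proves (ii).

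If $M_n$ has no transition in $[x,x']$, then one colouring is optimal throughout that interval. When $\alpha(x)\ne\alpha(x')$, the limit just proved allows this for only finitely many $n$. An open interval that meets $E$ contains arbitrarily many disjoint intervals of this kind, by continuity of $\alpha$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{norec}]
(i) Fix a nonzero polynomial in two variables over $\mathbb Q$. In logarithmic coordinates, its zeros in the positive quadrant are covered by finitely many vertical lines and finitely many graphs of real analytic functions $\psi$ on open intervals. For each $\psi$, consider the set of $\xi\in\log E$ with $y(\xi)=\psi(\xi)$. It has at most countably many isolated points. At its other points, \eqref{slope} gives $-1/\alpha(e^\xi)=\psi'(\xi)$. Since $\psi'$ is locally Lipschitz and $E$ has Hausdorff dimension zero, the corresponding values of $\alpha$ form a set of dimension zero.

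There are countably many polynomials, and every irrational $\beta\in J_k$ equals $\alpha(s)$ for a unique $s\in E$. So for $\beta$ outside a set of dimension zero, $s$ and $\mu(s)$ are algebraically independent. Hence so are $s$ and $\rho=s\mu(s)$.

Suppose that $(M_n)$ satisfies a recurrence with coefficients in $\mathbb C[n]$. All $M_n$ lie in $\mathbb F=\mathbb Q(s)$. The coefficients of the recurrence solve a homogeneous linear system over $\mathbb F$, so they can be chosen in $\mathbb F[n]$. Then $\sum M_nw^n$ satisfies a nontrivial linear differential equation with coefficients in $\mathbb F[w]$. By Pringsheim's theorem, $1/\rho$ is a singularity of this series, and so it is a zero of the leading coefficient. This makes $\rho$ algebraic over $\mathbb F$, a contradiction.

(ii) By Theorem \ref{stair}(i), the given interval contains a subinterval on which $\alpha(x)=p/q$, in lowest terms, with $p>d$. There $\lambda^p=\eta\,(t/s)^q$, where $\eta=e^{qh(p/q)}$ is a nonzero algebraic integer. Choose a large prime $s$ that does not divide the norm of $\eta$, and an integer $0<t<s$ with $s/t$ in this subinterval. Take a prime of $\mathbb Q(\lambda)$ above $s$, with valuation $v$ and ramification index $e_0$. Then $p\,v(\lambda)=-qe_0$, so $p$ divides $e_0$. Thus $\rho=s\lambda$ has degree at least $p$ over $\mathbb Q$.

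A constant coefficient recurrence of order at most $d$ could be chosen over $\mathbb Q$, as above. By Pringsheim's theorem $\rho$ would be a root of its characteristic polynomial, which is impossible.
\end{proof}

\section{Concluding Remarks}
For $k=3$, the pattern behind Theorem \ref{KK} gives the right growth rate exactly when $s/t\le2$. For every $k\ge3$ there are ratios at which no linear recurrence describes the maxima, while for $k=2$ there are none. Our theorems keep $k$ fixed as $n$ grows, and for $k\ge3$ they determine the growth rate rather than each $M_n$. They leave the following questions open.
\begin{enumerate}
\item Lemma \ref{gates} uses compactness and gives no value for $x_k$ when $k\ge4$. From what ratio onwards is $\rho=s\mu(s/t)$, and what is $\rho$ below it?
\item Does Theorem \ref{norec}(i) hold for every irrational $\beta\in J_k$?
\item The ratios in Theorem \ref{norec}(i) are transcendental. Are there integers $s,t$ for which $(M_n)$ satisfies no linear recurrence of any order?
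\end{enumerate}

\end{document}
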